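\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Bez}{Bez}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ddt}{\tfrac{d}{dt}}

\title{On the inertia of symmetric realizations of reciprocal behaviors:\\ a short proof of Hughes's bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2018, Hughes obtained lower bounds on (i) the numbers of even and odd states in a signature symmetric realization of a linear time-invariant behavior; and (ii) the numbers of capacitors and inductors in a realization by resistors, inductors, capacitors and ideal transformers. Each bound is the number of positive or negative eigenvalues of a Bezoutian, plus the number of uncontrollable modes. We prove both results in full by one factorization of the Bezoutian and a dimension count. The argument applies to descriptor systems with symmetric coefficients, even when the pencil is singular, so the network equations need not be reduced to state-space form.
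\end{abstract}

\section{Introduction}

A proper symmetric transfer function has a realization that is symmetric with respect to a signature matrix, whose entries assign an even or odd parity to each state \cite{Wil}. How many states of each parity are needed is determined by the inertia of an associated Hankel or Bezoutian matrix \cite{BA}. The same inertia bounds the numbers of capacitors and inductors in a network of resistors, inductors, capacitors and transformers (an RLCT network) with a given impedance \cite{HS}.

A transfer function does not record uncontrollable modes, and some networks have no impedance at all. Hughes extended the realization theory to these cases in \cite{Hrec}; see also the survey \cite{HB}. He then proved that every uncontrollable mode raises both of the classical bounds by one \cite[Theorems 8 and 9]{Hmin}. His proof, the only one known to us, passes from Bezoutians to the extended Cauchy index and the McMillan degree, and from these to Hankel matrices. It then applies a quantitative form of Sylvester's law of inertia, and identifies the uncontrollable modes by computing degrees of minors. For networks, it also needs the state-space reduction of \cite[Theorem 5]{Hcirc} and a further change of coordinates to obtain signature symmetry.

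In this paper, we obtain both of Hughes's theorems (Theorems \ref{thm:ss} and \ref{thm:net} below) as special cases of one statement about symmetric descriptor systems (Theorem \ref{thm:desc}). If $E$ is the coefficient of the derivative in such a system, then the Bezoutian factors as $\hat XE\hat X^T$. The uncontrollable modes give vectors that are annihilated by the Bezoutian but not by $\hat XE$, and a dimension count finishes the proof. None of the machinery in the previous paragraph is used. Beyond elementary facts about polynomials and scalar differential equations, we need only the Smith form and the spectral theorem for real symmetric matrices.

Several ingredients are familiar. Bezoutians are linked to signature symmetric realizations in \cite{Fsym,HF}, and state maps are obtained by factoring two-variable polynomial matrices in \cite{SR}. That common divisors produce null vectors of a Bezoutian is classical; see \cite{LT} for matrix polynomials. We describe these vectors by a rational model in the sense of Fuhrmann \cite{Fmod}. Our symmetric network equations are in the tradition of Brayton and Moser \cite{BM} and of modified nodal analysis \cite{HRB}, and the dimension count adapts the usual proof of the law of inertia. Our contribution is to combine these through Step 3 of Section \ref{sec:desc}, which requires neither $E$ nor the pencil to be nonsingular.

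\section{Notation and preliminaries}

We write $\R^{k\times l}[\xi]$ and $\R^{k\times l}(\xi)$ for the real polynomial and rational $k\times l$ matrices, and $\col$ and $\diag$ for block column and block diagonal matrices. A rational matrix is \emph{strictly proper} if it vanishes at infinity. Every rational matrix is uniquely the sum of a polynomial part and a strictly proper part. A square polynomial matrix is \emph{unimodular} if it has a polynomial inverse. For a real symmetric matrix $M$, the numbers of positive and negative eigenvalues, with multiplicity, are $\pi(M)$ and $\nu(M)$. A \emph{signature matrix} is a diagonal matrix with diagonal entries $\pm1$.

As in \cite{Hmin,PW}, trajectories are locally integrable functions on $\R$, and differential equations hold weakly, that is, in the sense of distributions. The behaviors of interest are
\begin{equation}\label{eq:B}
\begin{gathered}
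\mathcal B=\{(\mathbf u,\mathbf y)\mid P(\ddt)\mathbf u=Q(\ddt)\mathbf y\},\\
P,Q\in\R^{n\times n}[\xi],\qquad [P\;\;{-Q}]\text{ of rank $n$ over }\R(\xi).
\end{gathered}
\end{equation}
A system of equations in $(\mathbf u,\mathbf y,\mathbf x)$ \emph{realizes} $\mathcal B$ if $\mathcal B$ is the projection of its solution set onto $(\mathbf u,\mathbf y)$.

By the Smith form, $[P\;\;{-Q}]=F[\tilde P\;\;{-\tilde Q}]$, where $F\in\R^{n\times n}[\xi]$ is nonsingular and $[\tilde P\;\;{-\tilde Q}]$ consists of the first $n$ rows of a unimodular matrix. The \emph{number of uncontrollable modes} of $\mathcal B$ is $\zeta(Q,P):=\deg\det F$. By note A2 in the appendix, this is the dimension of the real vector space
\begin{equation}\label{eq:K}
\mathcal K:=\{g\in\R^{1\times n}(\xi)\mid g\text{ is strictly proper, and $gP$, $gQ$ are polynomial}\}.
\end{equation}

An \emph{RLCT network} is a finite directed graph with an edge for each capacitor, inductor, resistor, transformer winding and external port. The edge currents and voltages obey Kirchhoff's laws and the element laws
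\begin{equation}\label{eq:el}
\mathbf i_C=\Gamma\ddt\mathbf v_C,\quad
\mathbf v_L=\Lambda\ddt\mathbf i_L,\quad
\mathbf v_R=R\,\mathbf i_R,\quad
\mathbf v_1=\Theta^T\mathbf v_2,\quad
\mathbf i_2=-\Theta\,\mathbf i_1 .
\end{equation}
Here $\Gamma$, $\Lambda$ and $R$ are the diagonal matrices of capacitances, inductances and resistances, with $\Gamma$ and $\Lambda$ positive definite. The subscripts $1$ and $2$ refer to primary and secondary windings, and the real matrix $\Theta$ collects the turns ratios. The \emph{driving-point behavior} is the set of pairs $(\mathbf u,\mathbf y)=(\mathbf i,\mathbf v)$ of port currents and voltages that occur in solutions, with $\mathbf i$ directed into the network.

\section{Reciprocity and minimality}

This section states the two bounds. Both involve the following matrix.

\begin{defn}[Bezoutian]\label{def:bez}
Let $P,Q\in\R^{n\times n}[\xi]$ have degree at most $m$ and satisfy $QP^T=PQ^T$. Then $\Bez(Q,P)$ is the symmetric matrix whose $n\times n$ blocks $\beta_{ij}$ are given by
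\begin{equation}\label{eq:bez}
\frac{Q(z)P(w)^T-P(z)Q(w)^T}{z-w}=\sum_{i,j=1}^m\beta_{ij}z^{i-1}w^{j-1}.
\end{equation}
\end{defn}

The quotient is a polynomial because its numerator vanishes at $z=w$. Increasing $m$ only appends zero rows and columns, so it does not affect $\pi$ or $\nu$. The condition $QP^T=PQ^T$ characterizes reciprocity of $\mathcal B$ \cite[Theorem 7]{Hrec}. We will derive it directly from the hypotheses of each theorem.

\begin{thm}[{Hughes \cite[Theorem 8]{Hmin}}]\label{thm:ss}
Let $\mathcal B$ in \eqref{eq:B} be realized by the real state-space system
\[
\ddt\mathbf x=A\mathbf x+B\mathbf u,\qquad \mathbf y=C\mathbf x+D\mathbf u,
\]
where $D=D^T$, and $A\Sigma=\Sigma A^T$ and $B=\Sigma C^T$ for a signature matrix $\Sigma$. Then
\[
\pi(\Sigma)\ge\pi(\Bez(Q,P))+\zeta(Q,P),\qquad
\nu(\Sigma)\ge\nu(\Bez(Q,P))+\zeta(Q,P).
\]
\end{thm}

\begin{thm}[{Hughes \cite[Theorem 9]{Hmin}}]\label{thm:net}
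Let an RLCT network with $n_C$ capacitors and $n_L$ inductors have the driving-point behavior $\mathcal B$ in \eqref{eq:B}. Then
\[
n_C\ge\pi(\Bez(Q,P))+\zeta(Q,P),\qquad
n_L\ge\nu(\Bez(Q,P))+\zeta(Q,P).
\]
\end{thm}

We deduce these in Section \ref{sec:proofs} from the theorem of Section \ref{sec:desc}.

\begin{rem}
Neither theorem assumes controllability or observability. In Theorem \ref{thm:net}, $Q$ may be singular, and $Q^{-1}P$ need not be proper when it exists. Hughes observes in \cite[Remark 10]{Hmin} that the constructions of \cite{Hrec} attain the bounds. We do not reprove that observation, nor his auxiliary inequality for the extended Cauchy index \cite[Theorem 13]{Hmin}, and we use neither.
\end{rem}

\section{Symmetric descriptor systems and the Bezoutian}\label{sec:desc}

The realizations in Theorems \ref{thm:ss} and \ref{thm:net} can both be written as
\begin{equation}\label{eq:desc}
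E\ddt\mathbf x=G\mathbf x+C^T\mathbf u,\qquad \mathbf y=C\mathbf x+D\mathbf u,
\end{equation}
where $E,G\in\R^{d\times d}$ and $D\in\R^{n\times n}$ are symmetric, and $C\in\R^{n\times d}$. We allow $\det(\xi E-G)$ to vanish identically.

\begin{thm}\label{thm:desc}
Let $\mathcal B$ in \eqref{eq:B} be realized by \eqref{eq:desc}, with $E$, $G$ and $D$ symmetric. Then $QP^T=PQ^T$, and
\[
\pi(E)\ge\pi(\Bez(Q,P))+\zeta(Q,P),\qquad
\nu(E)\ge\nu(\Bez(Q,P))+\zeta(Q,P).
\]
\end{thm}

Trajectories enter the proof only through the following lemma, which describes in two ways the differential equations that hold on $\mathcal B$.

\begin{lem}\label{lem:laws}
Let \eqref{eq:desc} realize $\mathcal B$ in \eqref{eq:B}, and let $p,q\in\R^{1\times n}[\xi]$. The following are equivalent.
\begin{enumerate}
\item There is a polynomial row $r$ with $[p\;\;{-q}]=r[P\;\;{-Q}]$.
\item There is a polynomial row $f$ with $qC=f(\xi E-G)$ and $p=qD+fC^T$.
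\end{enumerate}
\end{lem}

\begin{proof}
By note A1, condition 1 says that $p(\ddt)\mathbf u=q(\ddt)\mathbf y$ holds on $\mathcal B$, or equivalently for every solution of \eqref{eq:desc}. By note A1 again, this says that
\[
[p\;\;{-q}\;\;0]=[f_0\;\;f]\begin{bmatrix}D&-I&C\\ C^T&0&G-\xi E\end{bmatrix}
\]
for some polynomial rows $f_0,f$. The middle block reads $f_0=q$, and the other two blocks are then condition 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:desc}]
\textbf{Step 1: factoring the Bezoutian.}
Lemma \ref{lem:laws}, applied to each row of $[P\;\;{-Q}]$, gives $X\in\R^{n\times d}[\xi]$ with
\begin{equation}\label{eq:X}
QC=X(\xi E-G),\qquad P=QD+XC^T.
\end{equation}
Since $D$, $E$ and $G$ are symmetric,
\begin{align*}
Q(z)P(w)^T-P(z)Q(w)^T
&=Q(z)CX(w)^T-X(z)\bigl(Q(w)C\bigr)^T\\
&=X(z)(zE-G)X(w)^T-X(z)(wE-G)X(w)^T\\
&=(z-w)\,X(z)EX(w)^T.
\end{align*}
Setting $z=w$ gives $QP^T=PQ^T$. Take $m$ in Definition \ref{def:bez} large enough that $X=\sum_{i=1}^mX_i\xi^{i-1}$, and put $\hat X:=\col(X_1,\dots,X_m)$. Comparing coefficients gives
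\begin{equation}\label{eq:fac}
\beta:=\Bez(Q,P)=\hat XE\hat X^T.
\end{equation}

For $g\in\mathcal K$, expand $g=g_1\xi^{-1}+g_2\xi^{-2}+\cdots$ at infinity, and put $\hat g:=[g_1\;\cdots\;g_m]$. In the next two steps, $p$ and $q$ denote the polynomial rows $gP$ and $gQ$.

\medskip\noindent
\textbf{Step 2: if $g\in\mathcal K$, then $\hat g\beta=0$.}
Multiply \eqref{eq:bez} on the left by $g(z)$. The numerator becomes $q(z)P(w)^T-p(z)Q(w)^T$, which is still a polynomial and still vanishes at $z=w$. So the left side is a polynomial in $z$ and $w$. Hence the coefficient of $z^{-1}$ on the right side, namely $\sum_{i,j}g_i\beta_{ij}w^{j-1}$, is zero.

\medskip\noindent
\textbf{Step 3: if $g\in\mathcal K$ and $\hat g\hat XE=0$, then $g=0$.}
Write $gX=f+h$, with $f$ polynomial and $h$ strictly proper. The coefficient of $\xi^{-1}$ in $h$ is $\hat g\hat X$, so the polynomial part of $h(\xi E-G)$ is $\hat g\hat XE=0$. Multiplying \eqref{eq:X} on the left by $g$ and taking polynomial parts therefore gives
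\[
qC=f(\xi E-G),\qquad p=qD+fC^T.
\]
By Lemma \ref{lem:laws}, $g[P\;\;{-Q}]=r[P\;\;{-Q}]$ for a polynomial row $r$, and full row rank forces $g=r$. Being both polynomial and strictly proper, $g$ is zero.

\medskip\noindent
\textbf{Step 4: counting dimensions.}
Let $\mathcal W\subseteq\R^{1\times mn}$ be spanned by the left eigenvectors of $\beta$ with positive eigenvalues. Let $\mathcal V\subseteq\R^{1\times d}$ be spanned by the left eigenvectors of $E$ with nonpositive eigenvalues. We claim that the linear map
\[
\mathcal W\times\mathcal K\to\R^{1\times d}/\mathcal V,\qquad (a,g)\mapsto(a+\hat g)\hat X+\mathcal V,
\]
is injective. Suppose that $c:=(a+\hat g)\hat X$ lies in $\mathcal V$. By \eqref{eq:fac} and Step 2,
\[
0\ge cEc^T=(a+\hat g)\beta(a+\hat g)^T=a\beta a^T\ge0.
\]
Thus $a=0$ and $cEc^T=0$. As $c\in\mathcal V$, the second equality means that $c$ has no component along a negative eigenvalue of $E$. So $\hat g\hat XE=cE=0$, and $g=0$ by Step 3. This proves the claim.

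Comparing dimensions gives $\pi(\beta)+\zeta(Q,P)\le\pi(E)$. Equation \eqref{eq:fac} and the statements of Steps 2 and 3 remain true when $(\beta,E)$ is replaced by $(-\beta,-E)$, so the same count gives $\nu(\beta)+\zeta(Q,P)\le\nu(E)$.
\end{proof}

\begin{rem}
For state-space systems, the matrix $X\Sigma$ already appears as a block of the elimination identity \cite[equation (12)]{Hmin}, which is used there to compute degrees.
\end{rem}

\section{Reciprocity and minimality, proof of Theorems \ref{thm:ss} and \ref{thm:net}}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:ss}]
Multiply the state equation by $\Sigma$. Since $\Sigma^2=I$, we have $\Sigma B=C^T$ and $\Sigma A=A^T\Sigma$. So Theorem \ref{thm:desc} applies with $E=\Sigma$ and $G=\Sigma A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:net}]
Partition the node--edge incidence matrix by edge type as
\[
M=[M_C\;\;M_L\;\;M_R\;\;M_1\;\;M_2\;\;M_p],
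\]
with the external ports last. Kirchhoff's laws say that
\[
M\col(\mathbf i_C,\mathbf i_L,\mathbf i_R,\mathbf i_1,\mathbf i_2,-\mathbf i)=0,\qquad
\col(\mathbf v_C,\mathbf v_L,\mathbf v_R,\mathbf v_1,\mathbf v_2,\mathbf v)=M^T\mathbf e
\]
for some vector $\mathbf e$ of node potentials. We may take $\mathbf e$ to be a fixed linear function of the edge voltages, and hence locally integrable.

Substitute for $\mathbf v_L,\mathbf v_R,\mathbf v_1,\mathbf v_2$ in terms of $\mathbf e$, substitute $\mathbf i_2=-\Theta\mathbf i_1$, and put $M_0:=M_1-M_2\Theta$. Kirchhoff's laws and \eqref{eq:el} are then equivalent to $\mathbf v=M_p^T\mathbf e$ together with
\[
\frac{d}{dt}
\begin{bmatrix}\Gamma\mathbf v_C\\-\Lambda\mathbf i_L\\0\\0\\0\\0\end{bmatrix}
=
\begin{bmatrix}
0&0&I&0&0&0\\
0&0&0&0&0&-M_L^T\\
I&0&0&0&0&-M_C^T\\
0&0&0&R&0&-M_R^T\\
0&0&0&0&0&-M_0^T\\
0&-M_L&-M_C&-M_R&-M_0&0
\end{bmatrix}
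\begin{bmatrix}\mathbf v_C\\\mathbf i_L\\\mathbf i_C\\\mathbf i_R\\\mathbf i_1\\\mathbf e\end{bmatrix}
+
\begin{bmatrix}0\\0\\0\\0\\0\\M_p\end{bmatrix}\mathbf i .
\]
This is a realization of $\mathcal B$ of the form \eqref{eq:desc}. Here $G$ is the displayed symmetric matrix, $D=0$, and $E=\diag(\Gamma,-\Lambda,0,0,0,0)$. Since $\pi(E)=n_C$ and $\nu(E)=n_L$, Theorem \ref{thm:desc} gives the result.
\end{proof}

\appendix
\section{Polynomial matrices and behaviors}

For completeness, we prove the two standard facts used above; see \cite{Fmod,PW} for background. Both follow from the Smith form: every polynomial matrix equals $U\Delta V$, where $U$ and $V$ are unimodular and $\Delta$ is a diagonal, possibly rectangular, polynomial matrix.

\medskip\noindent
\textbf{A1.} \emph{Let $S\in\R^{k\times l}[\xi]$ and $s\in\R^{1\times l}[\xi]$. Every locally integrable solution of $S(\ddt)\mathbf w=0$ satisfies $s(\ddt)\mathbf w=0$ if and only if $s=rS$ for a polynomial row $r$.}

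If $s=rS$, apply $r(\ddt)$ to the equation $S(\ddt)\mathbf w=0$. For the converse, we use only smooth solutions, and we write $S=U\Delta V$. Unimodular matrices act bijectively on smooth functions, so we may replace $(S,s)$ by $(\Delta,sV^{-1})$. The equations are then $\delta_j(\ddt)w_j=0$ for $j=1,\dots,l$, where $\delta_j$ is the $j$th diagonal entry of $\Delta$, or zero if there is none. We must show that $s_j$ is a multiple of $\delta_j$.

If $\delta_j=0$, then $s_j(\ddt)$ annihilates every smooth function, so $s_j=0$. Otherwise, the remainder of $s_j$ on division by $\delta_j$ annihilates every solution $w_j$. The derivatives of $w_j$ at $0$ of order less than $\deg\delta_j$ can be chosen freely, so this remainder is zero.

\medskip\noindent
\textbf{A2.} \emph{The space $\mathcal K$ in \eqref{eq:K} has dimension $\deg\det F$.}

Since $[\tilde P\;\;{-\tilde Q}]$ has a polynomial right inverse, $g[P\;\;{-Q}]$ is polynomial if and only if $gF$ is. Hence the map sending a polynomial row $r$ to the strictly proper part of $rF^{-1}$ has image $\mathcal K$ and kernel $\R^{1\times n}[\xi]F$. If $\delta_1,\dots,\delta_n$ are the diagonal entries of the Smith form of $F$, then
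\[
\mathcal K\cong\R^{1\times n}[\xi]/\R^{1\times n}[\xi]F\cong\bigoplus_{j=1}^n\R[\xi]/(\delta_j),
\]
which has dimension $\sum_j\deg\delta_j=\deg\det F$.

\end{document}
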